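\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for model-free symmetry discovery\\
in differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lie point symmetries can be estimated from scattered solution data by lifting
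the data to jet space with Generalized Moving Least Squares (GMLS) and computing
a numerical nullspace. Kreider, Harlim and Huang bound the error of this
nullspace by $\cO(N(\log N/N)^{\ell/d})$, for $N$ samples on a $d$-dimensional
manifold and fits of degree $\ell$. We give a short, self-contained proof, based
on the fact that each prolongation costs one power of the stencil radius. It
needs no imported GMLS estimate, no Davis--Kahan theorem, and no hypothesis
comparing the spectral gap with the perturbation. If the order $p$ of the
equation is at most $d$, the proof applies to the method unchanged. If $p>d$, it
applies once the degrees of the first $p-d$ fits are raised, and an explicit
example shows that the bound is false in general without a change. With degrees
$\ell+p,\dots,\ell$, the same proof removes the factor $N$.
\end{abstract}

\section{Introduction}

The continuous symmetries of a differential equation are generated by vector
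fields that satisfy a linear tangency condition \cite{olver}. They can therefore
be sought from data, by estimating tangent spaces and computing a nullspace.
This idea has been developed for point clouds \cite{cahill,otto} and for samples
in jet space \cite{gurcan}.

Kreider, Harlim and Huang \cite{khh} start from solution values alone. They
recover derivatives up to order $p$, and then normal spaces, by $p+1$ successive
Generalized Moving Least Squares (GMLS) fits of degree $\ell>d$. Their main
result \cite[Theorem 4.2]{khh} states that the principal angles $\Theta$ between
the exact and computed nullspaces satisfy
\begin{equation}\label{eq:target}
 \|\sin\Theta\|_2=\cO\Big(N\Big(\frac{\log N}{N}\Big)^{\ell/d}\Big)
 \quad\text{with probability greater than } 1-\frac{p+1}{N},
\end{equation}
where the constant may depend inversely on the spectral gap. Their proof, the
only one known to us, imports a GMLS error estimate \cite{jiang,mirzaei} and
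applies it with a new exceptional event at each level. It propagates the error
through linear systems and a Gram matrix, and then combines the Davis--Kahan
theorem \cite{davis} with Weyl's inequality, assuming that the gap dominates the
perturbation.

In this work, one inequality for polynomials controls every step of the
prolongation, and one event concerning the original samples serves all levels.
With $h$ the stencil radius, the inequality shows that data accurate to
$h^{q+1}$ give tangent planes accurate to $h^q$. An induction and the min--max
principle finish the proof. The factor $N$ in \eqref{eq:target} exceeds
$h^{-d}$, so it pays for $d$ prolongations. This proves \eqref{eq:target} for
the method of \cite{khh} when $p\le d$, which includes every equation treated
there. For $p>d$ the statement needs a correction: we show that
\eqref{eq:target} fails for $d=1$, $p=5$, $\ell=7$. It holds for all $p$, with no
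additional smoothness, if the first $p-d$ degrees are raised. The number of
neighbors is not specified in \cite[Theorem 4.2]{khh}. We take it to be of order
$\log N$, which matches the length scale $(\log N/N)^{1/d}$ of the GMLS estimate
used there.

Several ingredients have antecedents. Comparing a fit with a Taylor polynomial
on a norming set is standard in scattered data approximation \cite{wendland};
see \cite{tapiro} for random samples. Polynomial fitting over an approximate
tangent plane is studied in \cite{cazals}, and its iteration in
\cite{aizenbud}. The closest result to our Lemma~\ref{lem:step} is
\cite[Theorem 2]{aamari}, which exhibits the same loss of one power of $h$ under
noise. It concerns a different estimator and independent noise, whereas the
errors in computed jets are dependent. Our final subspace inequality is a case
of \cite[Theorem 5]{luo}. We prove what we need of these results.

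We fix notation in \S\ref{sec:lie} and describe the method in
\S\ref{sec:method}. The whole convergence proof is in \S\ref{sec:error}. The
counterexample, on which that proof does not depend, is in \S\ref{sec:example}
and Appendix~\ref{app}. We discuss the scope of the results in
\S\ref{sec:summary}.

\section{Lie group theory for sampled solutions}\label{sec:lie}

Let $x\in\R^d$ collect the independent variables, including any free constants
as in \cite{khh}, and let $u\in\R^m$ be the dependent variables. Write
$z^{(k)}=(x,u,u^{(k)})\in\R^{D_k}$, where $u^{(k)}$ lists the derivatives of $u$
of orders $1,\dots,k$. The points $z^{(0)}=(x,u(x))$ form the solution manifold
$\sS^{(0)}$, and the corresponding points $z^{(k)}$ form its prolongation
$\sS^{(k)}$.

A vector field $X=\xi\cdot\partial_x+\eta\cdot\partial_u$ lifts to a vector
field $X^{(p)}$ on $\R^{D_p}$. Its component along the derivative $u_J$ is
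\begin{equation}\label{eq:prolong}
 D_J\Big(\eta-\sum_{j}\xi_j u_{x_j}\Big)+\sum_j\xi_j\,(u_J)_{x_j},
\end{equation}
where $D_J$ is the total derivative \cite[\S2.3]{olver}. Expand each component
of $X$ in a fixed finite basis $\psi$, and collect the coefficients in
$\bc\in\R^K$. Then $X^{(p)}(z)=L(z)\bc$ for a $D_p\times K$ matrix function $L$,
denoted $L^{(p)}\Psi$ in \cite{khh}. The invariance condition says that
$X^{(p)}$ is tangent to $\sS^{(p)}$:
\[
 \Pi(z)L(z)\bc=0,\qquad z\in\sS^{(p)},
\]
where $\Pi(z)$ is the orthogonal projector onto the normal space at $z$.

\section{Numerical approximation}\label{sec:method}

We recall the method of \cite{khh}, allowing the degree $\ell_k$ of the fit to
depend on the level $k$. The theorem in \cite{khh} concerns $\ell_k=\ell$.

\subsection{Tangent planes and prolongation via SVD and GMLS}

Start from the samples $\tilde z_i^{(0)}=z_i^{(0)}$, $1\le i\le N$. For
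$k=0,\dots,p$ and each $i$, perform the following steps.
\begin{enumerate}
\item \emph{Stencil.} Find the $\fK$ points $\tilde z_j^{(k)}$ nearest to
$\tilde z_i^{(k)}$, and put $v_j=\tilde z_j^{(k)}-\tilde z_i^{(k)}$.
\item \emph{SVD.} Take as initial plane the span of the $d$ leading left
singular vectors of the matrix with columns $v_j$.
\item \emph{Refinement.} Let $\bT$ and $\bN$ be orthonormal bases of the current
plane and its orthogonal complement. Put $\tau_j=\bT^\top v_j$ and
$s_j=\bN^\top v_j$. Find the polynomial $\pi$ of degree at most $\ell_k$ that
minimizes $\sum_j|s_j-\pi(\tau_j)|^2$, and replace the plane by the range of
$\bT+\bN\,D\pi(0)$. Do this one or more times, with any stopping rule, and call
the result $\hat T_i^{(k)}$.
\item \emph{Prolongation.} If $k<p$, write $\hat T_i^{(k)}$ as the graph of a
linear function of $x$. Its slopes estimate the derivatives of order $k+1$.
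Append these to $\tilde z_i^{(k)}$ to form $\tilde z_i^{(k+1)}$. If a mixed
derivative has several estimates, use any one of them or their average.
\end{enumerate}

\subsection{Approximation of the nullspace}

Put $L_i=L(z_i^{(p)})$, $\tilde L_i=L(\tilde z_i^{(p)})$ and
$\Pi_i=\Pi(z_i^{(p)})$, and let $\tilde\Pi_i$ project orthogonally onto the
complement of $\hat T_i^{(p)}$. Define
\[
 \bP=N^{-1/2}\big[L_1^\top\Pi_1\ \cdots\ L_N^\top\Pi_N\big],\qquad
 \tilde\bP=N^{-1/2}\big[\tilde L_1^\top\tilde\Pi_1\ \cdots\
 \tilde L_N^\top\tilde\Pi_N\big],
\]
and set $\bA=\bP\bP^\top$, $\tilde\bA=\tilde\bP\tilde\bP^\top$. Let
$0=\lambda_1=\dots=\lambda_r<\lambda_{r+1}\le\dots\le\lambda_K$ be the
eigenvalues of $\bA$, with $0<r<K$. The exact nullspace is $V=\ker\bP^\top$. The
numerical nullspace $\tilde V$ is spanned by eigenvectors for the $r$ smallest
eigenvalues of $\tilde\bA$.

For subspaces $U,W$ of equal dimension, write
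$\sin(U,W)=\max\{\dist(v,W):v\in U,\ |v|=1\}$. This is the sine of their largest
principal angle, and also the norm of the difference of their orthogonal
projectors. Thus $\|\sin\Theta\|_2=\sin(\tilde V,V)$.

\begin{remark}
In \cite{khh} the blocks are $\tilde L_i^\top\tilde S_i$, where $\tilde S_i$ is a
computed normal basis. For an orthonormal basis,
$\tilde S_i\tilde S_i^\top=\tilde\Pi_i$, so projectors give the same $\Theta$.
The factor $N^{-1/2}$ does not affect $\Theta$ either. It is the scaling under
which $\|\bP\|_2=\cO(1)$, as assumed in \cite{khh}. With it, $\lambda_{r+1}$ has
a positive limit, because almost surely $\bA\to\mathbb E\bA$ and
$\ker\mathbb E\bA\subset\ker\bA$.
\end{remark}

\section{Error analysis}\label{sec:error}

We prove an inequality for polynomials, show that the samples allow us to use
it, and apply it to one level of the method. The main result then follows by
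induction. Constants are independent of $N$, $i$ and the sample, and $N$ is
taken sufficiently large. We write $\rms(y_j)$ for the root mean square of a
finite family of norms $|y_j|$.

\begin{assumption}\label{ass}
\emph{(i)} $\sS^{(0)}$ is a compact subset of an embedded $d$-manifold that is
locally the graph of a $C^{\ell+p+1}$ function $u(x)$.
\emph{(ii)} The samples are i.i.d.\ with a law $\mu$ on $\sS^{(0)}$, and there
are $a,b>0$ such that $at^d\le\mu(B(z,t))\le bt^d$ for $z\in\sS^{(0)}$ and
$0<t\le1$.
\emph{(iii)} $L$ is $C^1$.
\end{assumption}

Part (i) restates the hypotheses of \cite{khh} that $\sS^{(p)}$ is $C^{\ell+1}$
and is regularly parameterized by $x$. Compactness, implicit there, is the
setting of the estimate imported from \cite{jiang}. Part (ii) holds for uniform
sampling of a compact manifold with smooth or Lipschitz boundary. Part (iii)
weakens the hypothesis $L\in C^2$.

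\begin{lemma}\label{lem:poly}
Given $d$, a degree $\bar\ell$ and $M\ge1$, there are $\theta\in(0,1]$ and $C$
with the following property. Suppose that $h>0$, that
$\tau_1,\dots,\tau_n\in B(0,Mh)\subset\R^d$, and that no ball of radius
$\theta h$ contains more than $M\theta^dn$ of these points. Then every
polynomial $\varphi$ of degree at most $\bar\ell$ satisfies
\[
 \max_J\,h^{|J|}|\partial^J\varphi(0)|\le C\rms(\varphi(\tau_j)).
\]
\end{lemma}

\begin{proof}
Scale so that $h=1$ and the left side equals $1$. The polynomials so normalized
form a compact set, and have a common Lipschitz constant $\Gamma>0$ on
$B=B(0,M+1)$. Let $\omega$ be the volume of the unit ball. There is an
$\epsilon>0$ such that all of them satisfy
\[
 \operatorname{vol}\{t\in B:|\varphi(t)|\le\epsilon\}\le\frac{\omega}{2M},
\]
since otherwise a limit of normalized polynomials would vanish on a set of
positive volume. Put $\theta=\min\{1,\epsilon/(4\Gamma)\}$.

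Choose $j$ uniformly at random, and then $Z$ uniformly in $B(\tau_j,\theta)$. By
hypothesis the density of $Z$ is at most $M/\omega$, so $|\varphi(Z)|>\epsilon$
with probability at least $1/2$. Hence
\[
 \rms(\varphi(\tau_j))\ge\mathbb E|\varphi(\tau_j)|
 \ge\mathbb E|\varphi(Z)|-\Gamma\theta\ge\epsilon/4.\qedhere
\]
\end{proof}

Let $\Lambda$ be a Lipschitz constant on $\sS^{(0)}$ for the maps
$z^{(0)}\mapsto z^{(k)}$, $k\le p$. Set
\[
 h=(\fK/N)^{1/d},\qquad R=(4/a)^{1/d},\qquad
 M=\max\{\Lambda R+1,\ 3\cdot5^db\},
\]
and take $\theta$ from Lemma~\ref{lem:poly} with $\bar\ell=\max_k\ell_k$. From
now on we suppose that
\begin{equation}\label{eq:K}
 \beta\log N\le\fK=o(N),\qquad \beta=\max\{12,\ 9/(M\theta^d)\}.
\end{equation}

\begin{lemma}\label{lem:event}
The following event $\mathcal E$ has probability at least $1-2N^{-2}$: for every
$i$, the ball $B(z_i^{(0)},Rh)$ contains at least $\fK$ samples, and the ball
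$B(z_i^{(0)},5\theta h)$ contains at most $M\theta^d\fK$ samples.
\end{lemma}

\begin{proof}
For a binomial variable $Y$, Chernoff's bounds \cite[Chapter 4]{mitz} give
$\Pr(Y\le t)\le e^{-t/4}$ if $\mathbb EY\ge2t$, and $\Pr(Y\ge2t)\le e^{-t/3}$ if
$\mathbb EY\le t$. Condition on $z_i^{(0)}$ and count the other samples. In the
first ball the mean is at least $(N-1)a(Rh)^d\ge2\fK$; take $t=\fK$. In the
second it is at most $Nb(5\theta h)^d\le M\theta^d\fK/3$; take
$t=M\theta^d\fK/3$, and use $2t+1\le3t$ to include the center. By \eqref{eq:K},
each of the $2N$ conditions fails with probability at most $N^{-3}$.
\end{proof}

The rest of the argument is deterministic. Let $T_i^{(k)}$ be the true tangent
plane of $\sS^{(k)}$ at $z_i^{(k)}$.

\begin{lemma}\label{lem:step}
Suppose that $\mathcal E$ holds. Fix $k\le p$ and an integer $q$ with
$1\le q\le\min\{\ell_k,\ \ell+p-k\}$. If
$\delta_k:=\max_j|\tilde z_j^{(k)}-z_j^{(k)}|=\cO(h^{q+1})$, then
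\[
 \max_i\,\sin(\hat T_i^{(k)},T_i^{(k)})=\cO(h^q).
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and note that $\delta=o(h)$. By $\mathcal E$, at least $\fK$
of the points $\tilde z_j$ lie within $\Lambda Rh+2\delta\le Mh$ of
$\tilde z_i$. So $|v_j|\le Mh$ on the stencil.

Call a $d$-plane $W$ \emph{admissible} if $\sin(W,T_i)\le1/2$, and use the
coordinates of Step 3 for such a plane. By the implicit function theorem, the
manifold translated by $-z_i$ is, near the origin, the graph $s=g(\tau)$ of a
$1$-Lipschitz $C^{q+1}$ function. By compactness, the size of this neighborhood
and the $C^{q+1}$ bound on $g$ are uniform in $z_i$ and $W$. Each $(\tau_j,s_j)$
lies within $2\delta$ of the point $z_j-z_i$ of this graph, so
\begin{equation}\label{eq:graph}
 |s_j-g(\tau_j)|\le4\delta,\qquad
 |z_j^{(0)}-z_{j'}^{(0)}|\le|z_j-z_{j'}|\le2|\tau_j-\tau_{j'}|+8\delta.
\end{equation}
By the second inequality, the $\tau_j$ in a ball of radius $\theta h$ come from
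samples within $5\theta h$ of one another. By $\mathcal E$, there are at most
$M\theta^d\fK$ of them. Lemma~\ref{lem:poly}, applied to each component, gives
\begin{equation}\label{eq:norming}
 \|D\varphi(0)\|\le Ch^{-1}\rms(\varphi(\tau_j))
 \qquad\text{whenever }\deg\varphi\le\bar\ell,
\end{equation}
and also shows that the fit $\pi$ is unique.

\emph{Refinement.} Let $g_q$ be the Taylor polynomial of $g$ at $0$ of degree
$q$. By \eqref{eq:graph}, $s_j-g_q(\tau_j)=\cO(h^{q+1})$. Since $\pi$ fits the
data at least as well as $g_q$, we have
$\rms((\pi-g_q)(\tau_j))=\cO(h^{q+1})$, and \eqref{eq:norming} yields
$D\pi(0)-Dg(0)=\cO(h^q)$. The graphs of $D\pi(0)$ and $Dg(0)$ are the new plane
and $T_i$. Thus a refinement sends every admissible plane to within $\cO(h^q)$
of $T_i$, with one constant for all such planes. The new plane is again
admissible, so the same bound holds after any number of refinements.

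\emph{SVD.} It remains to show that the initial plane is admissible. Take
$W=T_i$, so that $v_j=\bT\tau_j+\cO(h^2)$ by \eqref{eq:graph}. The SVD plane
minimizes the mean square distance to the $v_j$ among $d$-dimensional subspaces.
Comparing it with $T_i$, we get $\rms(\nu^\top v_j)=\cO(h^2)$ for each of its
unit normals $\nu$. Now \eqref{eq:norming} with
$\varphi(\tau)=\nu^\top\bT\tau$ gives $|\nu^\top\bT|=\cO(h)$. So the SVD plane
is within $\cO(h)$ of $T_i$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:K} hold. Let $\alpha$ be an integer with
$1\le\alpha\le\ell$, and suppose that $\ell_k\ge\alpha+p-k$ for $0\le k\le p$.
Then, for large $N$, with probability at least $1-2N^{-2}$,
\[
 \|\sin\Theta\|_2\le\frac{C}{\sqrt{\lambda_{r+1}}}
 \Big(\frac{\fK}{N}\Big)^{\alpha/d}.
\]
\end{theorem}

\begin{proof}
Work on $\mathcal E$. We claim that $\delta_k=\cO(h^{\alpha+p-k+1})$ for
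$k\le p$. This holds for $k=0$, since $\delta_0=0$. If it holds for $k$, then
Lemma~\ref{lem:step} with $q=\alpha+p-k$ bounds the error of the planes at level
$k$ by $\cO(h^{\alpha+p-k})$. The true tangent planes form a compact family of
graphs over $x$, and near this family the slopes are Lipschitz functions of the
plane. Hence $\delta_{k+1}=\cO(h^{\alpha+p-k})$ if $k<p$, as claimed.

At level $p$, both the points and the planes therefore have error
$\cO(h^\alpha)$. Since $L$ is $C^1$,
\begin{equation}\label{eq:eps}
 \varepsilon:=\|\tilde\bP-\bP\|_2
 \le\max_i\|\tilde\Pi_i\tilde L_i-\Pi_iL_i\|_2=\cO(h^\alpha).
\end{equation}
We have $|\tilde\bP^\top\bc|\le\varepsilon|\bc|$ on the $r$-dimensional space
$V$. By the min--max principle, the same is true on $\tilde V$. So every unit
vector $\bc\in\tilde V$ satisfies
\[
 \sqrt{\lambda_{r+1}}\,\dist(\bc,V)\le|\bP^\top\bc|
 \le|\tilde\bP^\top\bc|+\varepsilon\le2\varepsilon.\qedhere
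\]
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, with $\ell>d$ and
$\beta\log N\le\fK=\cO(\log N)$.
\begin{enumerate}
\item[(a)] If $p\le d$ and $\ell_k=\ell$ for all $k$, then \eqref{eq:target}
holds, with constant $C/\lambda_{r+1}$.
\item[(b)] For every $p$, the same is true with
$\ell_k=\ell+\max\{0,\ p-d-k\}$.
\item[(c)] For every $p$, if $\ell_k=\ell+p-k$, the same is true without the
factor $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $2N^{-2}<(p+1)/N$. Also $\lambda_{r+1}^{-1/2}\le C/\lambda_{r+1}$,
because $\lambda_{r+1}\le\|\bP\|_2^2=\cO(1)$. For (a) and (b), take
$\alpha=\ell-d$ and use $(\fK/N)^{(\ell-d)/d}\le N(\fK/N)^{\ell/d}$. For (c),
take $\alpha=\ell$.
\end{proof}

\section{A counterexample for constant degree}\label{sec:example}

According to \cite[Lemma 4.1]{khh}, prolongation loses no order of accuracy. The
proof perturbs the point at which a fitted polynomial is evaluated, but not the
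data to which it is fitted. We show that the loss does occur, and that the
condition $p\le d$ cannot simply be deleted from Corollary~\ref{cor}(a).

Take $d=m=1$, $p=5$, $\ell_k=\ell=7$, and $\fK$ as in Corollary~\ref{cor}.
Sample uniformly from the graph over $[0,1]$ of $f(x)=x^8$, which solves
$\partial_x^5u=6720x^3$. Let $\tilde u_{6,i}$ be the last slope of the line
$\hat T_i^{(5)}$; it estimates $f^{(6)}(x_i)$. The following lemma is proved in
Appendix~\ref{app}.

\begin{lemma}\label{lem:loss}
There is a constant $c>0$ such that, with probability tending to one, some
sample with $x_i=\cO(h)$ satisfies $|\tilde u_{6,i}-f^{(6)}(x_i)|\ge ch^2$.
\end{lemma}

We choose a basis for which the errors at different samples cannot cancel. Let
$\chi_0(x)$ and $\chi_1(x)$ be smooth with disjoint supports, with $\chi_0=1$
near $0$ and $\chi_1=1$ near $1$. Put
\[
 \psi=(\chi_0,\ \chi_0f',\ \chi_0f'+\chi_1),\qquad
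 \xi=(c_1,c_2,c_3)\cdot\psi,\qquad \eta=(c_4,c_5,c_6)\cdot\psi.
\]

\begin{proposition}\label{prop:counter}
With probability tending to one, $r=1$, the gap $\lambda_2$ is bounded below,
$\|\tilde\bA-\bA\|_2=o(1/N)$, and $\|\sin\Theta\|_2\ge N^{-5}$.
\end{proposition}

Thus the gap hypothesis of \cite{khh} holds, with or without the scaling
$N^{-1/2}$, but the bound $\cO(N^{-6}\log^7N)$ asserted by \eqref{eq:target}
fails.

\begin{proof}
The vector $\bc^*=(1,0,0,0,1,0)$ represents
$X=\chi_0(\partial_x+f'\partial_u)$. By \eqref{eq:prolong}, its prolongation
equals $\chi_0\,(1,f',\dots,f^{(6)})$ on $\sS^{(5)}$. This is tangent, so
$\bc^*\in V$. Conversely, if $\bc\in V$, then $\eta-\xi f'$ vanishes at every
sample. Near $0$ and near $1$, this function equals
\[
 c_4+(c_5+c_6-c_1)f'-(c_2+c_3)(f')^2\qquad\text{and}\qquad c_6-c_3f',
\]
respectively. Three samples near $0$ and two near $1$ therefore force
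$\bc\in\R\bc^*$. The same calculation gives $\ker\mathbb E\bA=\R\bc^*$, so
$\lambda_2$ has a positive limit. By \eqref{eq:eps} with $\alpha=2$, we have
$\|\tilde\bA-\bA\|_2=\cO(h^2)=o(1/N)$.

The vector $\bc^\perp=(1,0,0,0,-1,2)$ is orthogonal to $\bc^*$ and represents
$X+2\chi_1\partial_u$. The supports of $\chi_0$ and $\chi_1$ are disjoint and
the coordinates $x_i$ are exact. So for each $i$, either $\tilde L_i\bc^*=0$ or
$\tilde L_i\bc^\perp=\tilde L_i\bc^*$. Let $Q$ be the orthogonal projector onto
$\tilde V$, which commutes with $\tilde\bA$. Then
\begin{equation}\label{eq:lower}
\begin{split}
 \frac1N\sum_i|\tilde\Pi_i\tilde L_i\bc^*|^2
 &=\langle\bc^\perp,\tilde\bA\bc^*\rangle\\
 &=\langle\bc^\perp,\tilde\bA(I-Q)\bc^*\rangle
  +\langle Q\bc^\perp,\tilde\bA\bc^*\rangle\le C\|\sin\Theta\|_2.
\end{split}
\end{equation}
Take $i$ from Lemma~\ref{lem:loss}. Near $x_i$ we have
$X=\partial_x+f'(x)\partial_u$, so $\tilde L_i\bc^*=(1,f',\dots,f^{(6)})(x_i)$
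whatever the computed jet is. The vector $(-\tilde u_{6,i},0,\dots,0,1)$ is
normal to $\hat T_i^{(5)}$ and is bounded on $\mathcal E$. Pairing the two
vectors gives $|\tilde\Pi_i\tilde L_i\bc^*|\ge c'h^2$. By \eqref{eq:lower},
$\|\sin\Theta\|_2\ge c''h^4/N=c''\fK^4N^{-5}$, and $\fK\to\infty$.
\end{proof}

\section{Summary and discussion}\label{sec:summary}

The convergence of the method of \cite{khh} follows from two counts of samples
in balls, one polynomial inequality, and the min--max principle. The argument
proves \eqref{eq:target} for constant degree when $p\le d$. For larger $p$ the
constant-degree statement is false in general, and lowering the degree from
level to level repairs it. The first experiment in \cite{khh}, which uses degree
$4$ and then degree $3$, already follows such a schedule.

We have not determined exactly which triples $(d,p,\ell)$ with $p>d$ violate
\eqref{eq:target} at constant degree. For $\ell>p$, Theorem~\ref{thm:main} gives
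the rate $(\log N/N)^{(\ell-p)/d}$ in that case. We also do not treat stencils
whose size stays bounded as $N\to\infty$.

\appendix

\section{Scaling limit at the boundary}\label{app}

We prove Lemma~\ref{lem:loss} by comparing the method near $x=0$ with a linear
operator on the half-line.

\paragraph{The limiting operator.}
Let $I(t)=[0,1]$ for $0\le t\le\frac12$, and $I(t)=[t-\frac12,t+\frac12]$ for
$t\ge\frac12$. For continuous $w$, let $\mathcal Dw(t)$ be the derivative at $t$
of the best $L^2(I(t))$ approximation to $w$ by polynomials of degree at most
$7$. The operator $\mathcal D$ is linear, preserves continuity, and
differentiates such polynomials exactly. Put $w_k=\mathcal D^kf$ and
$e_k=w_k-f^{(k)}$. Then $e_{k+1}=\mathcal De_k$ for $k\ge1$.

We claim that, for $k\ge1$, the function $e_k$ vanishes on $[k/2,\infty)$ and
has no zero on some interval $(k/2-\epsilon,k/2)$. The residual of the fit to
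$t^8$ is the monic Legendre polynomial of degree $8$ on $I(t)$, which is even
about the midpoint. So $e_1$ vanishes for $t\ge\frac12$ and is a nonzero
polynomial on $[0,\frac12]$, which proves the claim for $k=1$. For
$t\ge\frac12$,
\[
 e_{k+1}(t)=\int_{-1/2}^{1/2}\kappa(y)\,e_k(t+y)\,dy
\]
with a fixed nonzero polynomial $\kappa$. This vanishes for $t\ge(k+1)/2$. For
$t=(k+1)/2-\epsilon'$ with $\epsilon'>0$ small, only
$y\in(-\frac12,-\frac12+\epsilon')$ contributes, and neither factor has a zero
there. The claim follows by induction. In particular, $|e_6|$ is bounded below
on a nondegenerate interval $I^*\subset[0,3]$.

\paragraph{Convergence of the method.}
The density $\rho$ of $x_j$ is continuous and positive. Put $H=h/\rho(0)$ and
$t_j=x_j/H$. For fixed $t$, the variable $\fK^{-1}\#\{j:t_j\le t\}$ has mean
$t+o(1)$ and variance $\cO(1/\fK)$. By monotonicity, it equals $t+o(1)$
uniformly on $[0,20]$, on events whose probability tends to one. We work on
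these events.

At level $k\le5$, write $\tilde z_j^{(k)}=(x_j,y_j)$, put $\gamma=H^{7-k}=o(1)$,
and let $\mathbf e$ be the last unit vector of $\R^{k+1}$. We show by induction
that, uniformly,
\begin{align}
 y_j&=H\gamma\,\big(w_k(t_j)\mathbf e+o(1)\big)
 &&\text{for }t_j\le16-2k,\label{eq:data}\\
 \text{slope of }\hat T_i^{(k)}&=\gamma\,\big(w_{k+1}(t_i)\mathbf e+o(1)\big)
 &&\text{for }t_i\le14-2k.\label{eq:slope}
\end{align}
Equation \eqref{eq:data} is exact for $k=0$. The two equations at level $k$ give
\eqref{eq:data} at level $k+1$ by Step 4. It remains to deduce \eqref{eq:slope}
from \eqref{eq:data}.

We have $|\tilde z_j^{(k)}-\tilde z_i^{(k)}|\ge H|t_j-t_i|$ for all $j$, with
equality up to $o(H)$ when $|t_j-t_i|\le2$. Hence the stencil lies in
$|t_j-t_i|\le1+o(1)$, and the empirical law of its $t_j$ approaches the uniform
law on $I(t_i)$, uniformly in $i$. The vectors $v_j$ are within $\cO(H\gamma)$
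of the $x$-axis, while $\rms(x_j-x_i)$ is of order $H$. Comparing the SVD line
with the $x$-axis, as in Lemma~\ref{lem:step}, shows that its slope is at most
$C_0\gamma$ in norm. Enlarge $C_0$ so that $C_0>1+\max_{[0,14]}|w_{k+1}|$.

Consider a refinement from any line of slope $\sigma$ with
$|\sigma|\le C_0\gamma$. Its result does not depend on the choice of orthonormal
bases, so we may take
\[
 \bT=\begin{pmatrix}1\\ \sigma\end{pmatrix}+\cO(\gamma^2),\qquad
 \bN=\begin{pmatrix}-\sigma^\top\\ I\end{pmatrix}+\cO(\gamma^2).
\]
Then
\[
 \frac{\tau_j}{H}=t_j-t_i+o(1),\qquad
 \frac{s_j}{H\gamma}=\big(w_k(t_j)-w_k(t_i)\big)\mathbf e
 -\frac{\sigma}{\gamma}(t_j-t_i)+o(1).
\]
In these variables the normal equations, divided by $\fK$, differ by $o(1)$ from
those of the $L^2(I(t_i))$ problem, which are uniformly invertible. Therefore
$D\pi(0)=\gamma w_{k+1}(t_i)\mathbf e-\sigma+o(\gamma)$. The new slope is
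\[
 \sigma+D\pi(0)+\cO(\gamma^2)=\gamma\,\big(w_{k+1}(t_i)\mathbf e+o(1)\big),
\]
uniformly in $\sigma$. Its norm is again at most $C_0\gamma$, so
\eqref{eq:slope} holds after any number of refinements.

For $k=5$, equation \eqref{eq:slope} and the identity
$f^{(6)}(Ht)=H^2f^{(6)}(t)$ give
\[
 \tilde u_{6,i}-f^{(6)}(x_i)=H^2\big(e_6(t_i)+o(1)\big)\qquad\text{for }t_i\le4.
\]
Some $t_i$ lies in $I^*$ for large $N$, which proves Lemma~\ref{lem:loss}.\qed

\begin{thebibliography}{99}

\bibitem{aamari} E.~Aamari and C.~Levrard.
Nonasymptotic rates for manifold, tangent space and curvature estimation.
\emph{Ann. Statist.}, 47:177--204, 2019.

\bibitem{aizenbud} Y.~Aizenbud and B.~Sober.
Non-parametric estimation of manifolds from noisy data.
arXiv:2105.04754, 2021.

\bibitem{cahill} J.~Cahill, D.~G. Mixon, and H.~Parshall.
Lie PCA: Density estimation for symmetric manifolds.
arXiv:2008.04278, 2020.

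\bibitem{cazals} F.~Cazals and M.~Pouget.
Estimating differential quantities using polynomial fitting of osculating jets.
\emph{Comput. Aided Geom. Design}, 22:121--146, 2005.

\bibitem{davis} C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{gurcan} I.~Gurcan, K.~Ustun, and R.~G. Cinbis.
Data-driven discovery of intrinsic Lie point symmetries of differential equation
systems. arXiv:2611.08421, 2026.

\bibitem{jiang} S.~W. Jiang, R.~Li, Q.~Yan, and J.~Harlim.
Generalized finite difference method on unknown manifolds.
arXiv:2307.07617, 2023.

\bibitem{khh} M.~Kreider, J.~Harlim, and D.~Huang.
A model-free method for discovering symmetry in differential equations.
arXiv:2511.09779, 2025.

\bibitem{luo} Y.~Luo, R.~Han, and A.~R. Zhang.
A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection
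error bound. arXiv:2008.01312, 2020.

\bibitem{mirzaei} D.~Mirzaei, R.~Schaback, and M.~Dehghan.
On generalized moving least squares and diffuse derivatives.
\emph{IMA J. Numer. Anal.}, 32:983--1000, 2012.

\bibitem{mitz} M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{olver} P.~J. Olver.
\emph{Applications of Lie Groups to Differential Equations}.
Springer, second edition, 1993.

\bibitem{otto} S.~E. Otto, N.~Zolman, J.~N. Kutz, and S.~L. Brunton.
A unified framework to enforce, discover, and promote symmetry in machine
learning. \emph{J. Mach. Learn. Res.}, 26:1--83, 2025.

\bibitem{tapiro} S.~Tapiro-Moshe, Y.~Aizenbud, and B.~Sober.
Moving least squares without quasi-uniformity: A stochastic approach.
arXiv:2601.13782, 2026.

\bibitem{wendland} H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2005.

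\end{thebibliography}

\end{document}
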